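# On the width of the "terra incognita" of Newton's method near the Lipschitz case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the derivative of an operator between Banach spaces satisfy a center-Hölder and a Hölder condition on the ball where the center condition guarantees its invertibility. Suppose that both exponents are at least $1-\varepsilon$ and that the normalized Hölder constant is at most $1+\varepsilon$. For sufficiently small $\varepsilon$ we prove that Newton's method converges whenever the convergence condition of the modified Newton method holds with margin
$$\exp\left(-\varepsilon^{-1/(\log\log(1/\varepsilon))^{12}}\right).$$
The classical majorizing sequences need a margin of order $\varepsilon$. A scalar example shows that, under Vertgeim's conditions with exponent $1-\varepsilon$, a margin of at least $e^{-6/\varepsilon}$ is necessary. The width $\omega$ of the region between the two methods therefore satisfies $\log\log(1/\omega)=(\log(1/\varepsilon))^{1+o(1)}$ as $\varepsilon\to0$.

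*Mathematics Subject Classification:* 65J15, 47J25, 49M15.

*Keywords:* Newton's method, modified Newton method, Banach space, Hölder continuity, majorizing principle, convergence region.

## 1. Introduction

Let $X,Y$ be real Banach spaces, let $D\subseteq X$ be open, and let $F:D\to Y$ be Fréchet differentiable. Two standard ways of approximating a solution $x^*$ of
$$F(x)=0\tag{1.1}$$
are Newton's method
$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\tag{1.2}$$
and the modified Newton method
$$y_{n+1}=y_n-F'(x_0)^{-1}F(y_n),\qquad y_0=x_0.\tag{1.3}$$

If $F'$ is Lipschitz continuous, Kantorovich's condition guarantees that both converge [10]. If $F'$ is only Hölder continuous, the known conditions for (1.2) are more restrictive than Vertgeim's condition for (1.3) [15]. The region between them is called the "terra incognita" [5]. Argyros [1] observed that (1.3) needs only a Hölder condition centered at $x_0$, and asked how far the conditions for (1.2) can be weakened in this setting.

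We study this question when the hypotheses differ from Kantorovich's by a small amount $\varepsilon$, in the sense of (2.1)–(2.3) below. Put
$$L=\log\frac1\varepsilon,\qquad T=\exp\frac{L}{(\log L)^{12}}.\tag{1.4}$$
For small $\varepsilon$ we show that, throughout the convergence region of (1.3), Newton's method obeys Kantorovich's estimates for $T$ steps, up to a factor close to one (Theorem 10). As a consequence it converges on all of that region except a strip of width $e^{-T}$ (Theorem 11). This width is eventually smaller than $\exp(-L^p)$ for every $p$. Nothing is assumed about the geometry of the spaces. Under Vertgeim's conditions the strip cannot be narrower than $e^{-6/\varepsilon}$ (Corollary 13).

The proof replaces the scalar majorizing sequence by pairs of Newton sequences in $\mathbb R\times X$ that approximately enclose one another. The wider pairs are repeatedly discarded and rebuilt from the iterates (1.3), which slows the accumulation of errors.

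The order on $\mathbb R\times X$ expresses Kantorovich's majorizing principle, and our comparisons are approximate versions of those for convex operators in ordered spaces [14]. The construction in Lemma 8 was suggested by the description of Newton iterates through trees [8] and by conspiracy numbers in tree search [12]. No result of these three papers is used.

## 2. Semilocal convergence analysis for methods (1.2) and (1.3)

Assume that $\Gamma=F'(x_0)^{-1}$ exists and is bounded, and that $\|\Gamma F(x_0)\|\le\eta$. Let $\ell_0,\ell>0$, $\lambda_0,\lambda\in(0,1]$ and $R=\ell_0^{-1/\lambda_0}$. Assume that the closed ball $\overline U(x_0,R)$ lies in $D$, and that on this ball
$$\|\Gamma(F'(x)-F'(x_0))\|\le\ell_0\|x-x_0\|^{\lambda_0},\tag{2.1}$$
$$\|\Gamma(F'(x)-F'(y))\|\le\ell\|x-y\|^{\lambda}.\tag{2.2}$$
Our results concern the range
$$\lambda_0\ge1-\varepsilon,\qquad\lambda\ge1-\varepsilon,\qquad\ell R^\lambda\le1+\varepsilon.\tag{2.3}$$
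It includes *Vertgeim's case* $\ell=\ell_0$, $\lambda=\lambda_0=1-\varepsilon$, and the *center-Lipschitz case* $\lambda=\lambda_0=1$, $\ell=(1+\varepsilon)\ell_0$. Define
$$h_0=\ell_0\eta^{\lambda_0},\qquad h_{exi}=\Big(\frac{\lambda_0}{1+\lambda_0}\Big)^{\lambda_0},\qquad\psi(r)=\frac{\ell_0r^{1+\lambda_0}}{1+\lambda_0}-r+\eta .$$

We first recall what is known.

**Theorem 1** ([15]; [1, Theorem 4]). *Assume (2.1) and $h_0\le h_{exi}$. The sequence $s_0=0$, $s_{j+1}=s_j+\psi(s_j)$ increases to the least zero $r^*\le R$ of $\psi$. Method (1.3) satisfies $\|y_{j+1}-y_j\|\le s_{j+1}-s_j$ and converges to a solution $x^*\in\overline U(x_0,r^*)$.*

**Remark 2.** In Vertgeim's case, the successively weaker conditions for (1.2) in [11], [7] and [5] have the form $h_0\le h_{exi}/b(\lambda)$, with $b(\lambda)-1$ of order $\varepsilon$.

The main condition of [1] also loses a margin of this order. For $\ell=\ell_0=1$ and $\lambda=\lambda_0$ it requires $t_n<1$ for all $n$, where
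$$t_0=0,\qquad t_1=\eta,\qquad t_{n+2}=t_{n+1}+\frac{(t_{n+1}-t_n)^{1+\lambda}}{(1+\lambda)(1-t_{n+1}^\lambda)}.$$
The quantity $(t_{n+1}-t_n)(1-t_n^\lambda)-\psi(t_n)$ starts at zero and has the nonnegative increments
$$\int_0^{t_{n+1}-t_n}\big(s^\lambda+t_n^\lambda-(s+t_n)^\lambda\big)\,ds.$$
For $n=1$ and $\eta$ near $1/2$ the increment is at least $c\varepsilon$. Convergence of $\{t_n\}$ therefore forces $\min\psi\le-c\varepsilon$.

Further refinements appear in [2]–[4] and [6]. We know of no published condition that achieves a margin $o(\varepsilon)$ under (2.1)–(2.3) alone.

We now assume (2.1)–(2.3) and $h_0\le h_{exi}$, with $\varepsilon$ sufficiently small. The letters $C$ and $c$ denote positive absolute constants. Replacing $F$ by $x\mapsto R^{-1}\Gamma F(x_0+Rx)$, we may suppose that
$$x_0=0,\qquad F'(0)=\mathrm{Id},\qquad R=\ell_0=1,\qquad\ell\le1+\varepsilon,\qquad\eta\le\eta_e:=\frac{\lambda_0}{1+\lambda_0}.$$
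For $\eta=\eta_e$ the function $\psi$ becomes
$$\psi_0(r)=\int_r^1(1-s^{\lambda_0})\,ds\le\tfrac12(1-r)^2\qquad(0\le r\le1).\tag{2.4}$$

Put $\theta=2\varepsilon^{3/4}$ and $H=\varepsilon^{-1/4}$. We call the iteration index *time*, and make assertions only about times $n\le H$. This suffices, because $T\le H$ and no assertion is deduced from one about a later time.

**The extended equation.** For $a=(r,x)\in\mathbb R\times X$ put
$$\mu(a)=r,\qquad\mathcal E(a)=\max\{\|x\|-r,0\}.$$
The function $\mathcal E$ is sublinear. Write $a\preceq b$ if $\mathcal E(b-a)=0$. At time $n$, the *depth* of $a$ and the *defect* of the relation $a\preceq b$ are
$$\rho_n(a)=2^n(1-\mu(a)),\qquad e_n(a,b)=2^n\mathcal E(b-a).$$
We omit $n$ when the time is clear. The defect is convex, obeys the triangle inequality, and satisfies
$$e(b,a)\le e(a,b)+2|\rho(a)-\rho(b)|.\tag{2.5}$$

For $a=(r,x)$ with $r<1$ and $\|x\|<1$, define
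$$f(a)=\big(\tfrac12(1-r)^2,-F(x)\big),\qquad P(a)=-f'(a),\qquad Na=a+P(a)^{-1}f(a).$$
Thus $P(a)(s,v)=((1-r)s,F'(x)v)$. The map $N$ performs the step (1.2) in the second component, and $\rho_{n+1}(Na)=\rho_n(a)$. Put also
$$\Delta(a,b)=P(a)-P(b),\qquad Q(a,b)=\int_0^1\Delta(a,a+s(b-a))(b-a)\,ds,$$
$$f_a(p)=f(a)-P(a)(p-a)=P(a)(Na-p).$$
Then
$$f(p)=f_a(p)+Q(a,p),\qquad f_b(p)-f_a(p)=\Delta(a,b)(p-b)+Q(a,b).\tag{2.6}$$
Taking $p=Na$ gives $f(Na)=Q(a,Na)$ and
$$P(b)(Nb-Na)=\Delta(a,b)(Na-b)+Q(a,b).\tag{2.7}$$

Call $a$ *admissible* at time $n$ if $1/8\le\rho_n(a)\le2$ and $e_n(0,a)\le1/16$. Its second component then has norm less than one.

**Lemma 3.** *Let $a,b$ be admissible at time $n$, let $u=2^{-n}$, and let $v\in\mathbb R\times X$. If $e=e_n(a,b)\le1$, then*
$$\mathcal E(\Delta(a,b)v)\le u(e+4\theta)|\mu(v)|+\big(|\mu(b-a)|+u(e+4\theta)\big)\mathcal E(v).\tag{2.8}$$
*With $e'=e_n(0,a)$,*
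$$\mathcal E(P(a)^{-1}v)\le\frac{\mathcal E(v)+C(e'+\theta)\big(|\mu(v)|+\mathcal E(v)\big)}{u\rho_n(a)}.\tag{2.9}$$
*Estimate (2.9) also holds for the average of $P$ over the segment $[a,b]$, with the mean depth and the larger of $e_n(0,a)$, $e_n(0,b)$.*

*Proof.* We have $s^\lambda\le s+\varepsilon$ for $s\ge0$, and $\ell u^{\lambda-1}\le1+\theta$ for $n\le H$. Hence $\ell t^\lambda\le t+\theta(t+u)$ for $t\ge0$. The second component of $\Delta(a,b)$ therefore has norm at most $\mu(b-a)+u(e+4\theta)$. Its first component is $\mu(b-a)$, and the second component of $v$ has norm at most $\mu(v)+\mathcal E(v)$. Multiplying gives (2.8).

For $a=(r,x)$, condition (2.1) gives
$$\|\mathrm{Id}-F'(x)\|\le1-\lambda_0(1-\|x\|)\le1-(1-\theta)u(\rho_n(a)-e').\tag{2.10}$$
The Banach lemma, applied to (2.10) or to its average, gives the other assertions. □

We shall often use the following crude consequence. Measure differences of points in units of $u$, and residuals such as $f$, $Q$ and $\Delta(a,b)v$ in units of $u^2$. Consider a bounded number of sums, averages and operations of the two kinds in Lemma 3, with first components bounded in these units. If all input vectors, and all relations $a\preceq b$ and $0\preceq a$ used, have defect at most $e$, where $\theta\le e\le c$, then the result has defect at most $Ce$.

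Call $a$ *$e$-regular* at time $n$ if
$$e_n(0,a)\le e\qquad\text{and}\qquad4^n\mathcal E(f(a))\le e.$$
For $e=0$ these conditions describe the invariant sets in the proof of Kantorovich's theorem in [9].

**Lemma 4.** *For each $r\in[0,1)$ there is a $0$-regular point $(r,x)$.*

*Proof.* Apply Theorem 1 with $\eta=\eta_e$, so that $s_j\uparrow1$. Write $r=s_j+t(s_{j+1}-s_j)$ with $0\le t\le1$, and put $x=y_j+t(y_{j+1}-y_j)$. Then $\|x\|\le r$. Since $F(y_j)=y_j-y_{j+1}$, condition (2.1) gives
$$\|F(x)\|\le(1-t)\psi_0(s_j)+\int_{s_j}^rs^{\lambda_0}\,ds=\psi_0(r).$$
Now use (2.4). □

A *bracket* of width $w\le1/4$ at time $n$ is a pair $I=(W,Z)$ with depths $1+w$ and $1-w$. Then $NI=(NW,NZ)$ is a bracket of the same width at time $n+1$. Define
$$\sigma(I)=\max\{e_n(0,W),e_n(Z,NW)\},\qquad d(a,I)=\max\{e_n(W,a),e_n(a,Z)\}.$$
For another bracket $I'$, let $d(I',I)$ be the larger value of $d(\cdot,I)$ at its two endpoints. Clearly $d(a,I)\le d(a,I')+d(I',I)$.

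**Lemma 5.** *Let $\theta\le e\le c$. Let $I=(W,Z)$ be a bracket, and let $a,b$ have depths in $[1/2,2]$, all at time $n$.*

*(a) If $a$ is $e$-regular, then $e_n(a,Na)\le Ce$. If $a$ is $e$-regular, or if $e_n(0,a)\le e$ and $e_n(a,Na)\le e$, then $Na$ is $Ce$-regular at time $n+1$.*

*(b) If $\sigma(I),d(a,I),d(b,I)\le e$, then $e_n(0,a)\le2e$ and $e_n(b,Na)\le Ce$.*

*(c) If $\sigma(I),e_n(W,Z)\le e$, then $\sigma(NI),e_{n+1}(NW,NZ)\le Ce$, and the endpoints of $NI$ are $Ce$-regular.*

*Proof.* We use the crude form of Lemma 3. All order relations below hold with defect at most $Ce$.

Part (a) follows from $Na-a=P(a)^{-1}f(a)$ and $f(Na)=Q(a,Na)$.

In (b) we have $0\preceq W\preceq a\preceq Z\preceq NW$, so (2.7) gives $NW\preceq Na$. Hence $b\preceq Z\preceq NW\preceq Na$.

In (c), identity (2.7) for the pair $(W,Z)$ gives $NW\preceq NZ$. For the pair $(Z,NW)$ it then gives $NZ\preceq N^2W$. The chain $0\preceq W\preceq Z\preceq NW\preceq NZ$ and part (a) give the rest. □

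The next lemma shows that two unrelated Newton sequences of different depths become approximately ordered.

**Lemma 6.** *Let $a,b$ be $e$-regular at time $n$, where $e\ge\theta$. Let their depths $\alpha,\beta\in[1/2,2]$ satisfy $\alpha\ge\beta+\gamma$, $\gamma>0$. For a suitable $C$, and every $m$ with $C^{m+1}e\le1$,*
$$e_{n+m}(N^ma,N^mb)\le C^{m+1}e+2(1-\gamma/4)^m.$$

*Proof.* We construct a common upper bound $z$ and propagate it. Let $\overline P$ be the average of $P$ over $[a,b]$. Since $\overline P(b-a)=f(a)-f(b)$, we can put
$$z=a+\overline P^{-1}f(a)=b+\overline P^{-1}f(b).$$
This point has depth $\alpha\beta/(\alpha+\beta)\in[\beta/2,\beta]$, and
$$f(z)=\int_0^1\Delta\big(a+s(b-a),a+s(z-a)\big)(z-a)\,ds.$$
By Lemma 3, $z$ is $Ce$-regular and $e(a,z),e(b,z)\le Ce$.

Given such a triple $(a,b,z)$, define
$$p=z+P(a)^{-1}f(z),\qquad z_+=p+P(b)^{-1}\Delta(a,z)(p-z).$$
Since $f_z(p)=\Delta(a,z)(p-z)$, identities (2.6) give
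$$\begin{aligned}P(a)(p-Na)&=Q(a,z),\\P(b)(z_+-Nb)&=\Delta(b,z)(p-z)+Q(b,z),\\f(z_+)&=Q(z,z_+)+\Delta(b,z)(z_+-p).\end{aligned}$$
Lemma 3 now yields, in turn,
$$z\preceq p\preceq z_+,\qquad Na\preceq p,\qquad Nb\preceq z_+,\qquad0\preceq f(z_+),$$
with the defects multiplied by at most a constant. By Lemma 5(a) we can continue with $(Na,Nb,z_+)$.

If $z$ has depth $\rho$, the depth $\rho_+$ of $z_+$ at the next time satisfies
$$\beta-\rho_+=(\beta-\rho)\Big(1-\frac\rho\beta\Big(1-\frac\rho\alpha\Big)\Big).$$
Thus $\rho$ stays in $[\beta/2,\beta]$, all the points used are admissible, and $\beta-\rho\le(1-\gamma/4)^m$ after $m$ steps. Finally use $e(a,b)\le e(a,z)+e(z,b)$ and (2.5). □

So far a defect may grow by a constant factor at each step. Inside a narrow bracket with small $\sigma$ it grows much more slowly.

**Lemma 7.** *There is an absolute constant $w_0\in(0,1/128]$ with the following property. Let $I=(W,Z)$ be a bracket of width $w\le w_0$ at time $n$, with $\sigma(I)\le B$.*

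*Consider at most eight labelled points at time $n$, including $W$ and $Z$. Let each point $a$ have a successor $a_+$ at time $n+1$, with $W_+=NW$, and let all depths lie in $[1-2w,1+2w]$. Given a list of ordered pairs of these points, write $a\le b$ if $a=b$ or a chain of listed pairs leads from $a$ to $b$. Assume that $W\le a\le Z$ for every $a$, and that each listed pair $(a,b)$ satisfies*
$$P(z)(b_+-a_+)=\Delta(a,b)(p_+-p')+q.\tag{2.11}$$
*Here $z,p,p'$ are among the points, and $q$ is a sum of at most three terms of the forms*
$$Q(a',b'),\qquad\Delta(a',b')(b''-a''),\qquad\Delta(a',b')(b''_+-a''_+),\qquad a'\le b',\quad a''\le b''.$$
*Let $E$ and $E_+$ be the largest values of $e_n(a,b)$ and $e_{n+1}(a_+,b_+)$ over the list. If $E,B,\theta\le w$, then*
$$E_+\le(1+Cw)E+CwB+C\theta.\tag{2.12}$$

*Proof.* Put $u=2^{-n}$. Every point satisfies $e_n(0,a)\le B+7E$, so it is admissible. The chain $p'\preceq Z\preceq W_+\preceq p_+$ gives
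$$e_n(p',p_+)\le C(E+E_++B).$$
Moreover $|\mu(p_+-p')|\le(\tfrac12+Cw)u$. The first components of all the other differences in (2.11) are at most $Cwu$ in absolute value.

Let $v$ be the right-hand side of (2.11). Then $|\mu(v)|\le Cwu^2$, and (2.8) gives
$$u^{-2}\mathcal E(v)\le\tfrac12E+Cw(E+E_++B)+C\theta.$$
Applying (2.9) and multiplying by $2/u$, we obtain
$$E_+\le E+Cw(E+E_++B)+C\theta.$$
For small $w_0$ this implies (2.12). □

By (2.7), a pair whose two members both move by $N$ always satisfies (2.11).

Call a bracket $I=(W,Z)$ *$(B,S)$-sound* if
$$e(W,Z)\le B\qquad\text{and}\qquad\sigma(N^sI)\le B\quad(0\le s\le S).$$
Put
$$k=\lceil2\log L\rceil,\qquad\Lambda=k^4.$$
Then $2^{-2^k}\le\varepsilon$.

The following lemma is the main step. It is essential that the new bracket $I'$ does not depend on the point $\xi$.

**Lemma 8.** *There is an absolute constant $C_1\ge1$ with the following property. Let $0<w'\le w\le w_0$, let $S\ge\Lambda/w'$ be an integer, and put $M=e^{C_1wS}$. Let $I$ be a $(B,S)$-sound bracket of width $w$ at time $n$, where $\sqrt\varepsilon\le B\le w/M$.*

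*Then there is a bracket $I'=(W',Z')$ of width $w'$ at time $n+S$ such that*
$$d(I',N^SI)\le MB,\qquad e(W',Z')\le MB,\tag{2.13}$$
*and the following holds. If $|\rho_n(\xi)-1|\le w'/\Lambda$ and $D:=M(d(\xi,I)+B)\le w$, then*
$$d(N^S\xi,I')\le D.\tag{2.14}$$
*Furthermore, if $|\rho_n(\xi)-1|\le w$ and $D\le w$, then*
$$d(N^s\xi,N^sI)\le D\qquad(0\le s\le S).\tag{2.15}$$

*Proof.* Since $H\theta\le2B$, applying Lemma 7 for $s$ consecutive steps with the same list multiplies $E+B$ by at most $Ce^{Cws}$. With the list $(W,\xi),(\xi,Z)$ this proves (2.15).

For the other assertions put
$$m_3=\lceil2k/w'\rceil,\qquad m_2=16km_3,\qquad m_1=S-k(m_2+m_3).$$
As $k$ is large, $m_1\ge16m_2$ and $w'/\Lambda\le1/(8m_2)$. We use one round of length $m_1$, then $k$ rounds of length $m_2$, then $k$ rounds of length $m_3$.

Letters will denote the current members of sequences. All points move by $N$ except the primed ones, $g'$ and $\zeta'$. The *guide* $g$ starts at the midpoint of $I$, so it has depth $1$ and $d(g,I)\le B$. Its construction will never involve $\xi$.

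*Step 1: a common upper bound for $g$ and $\xi$.* For a point $z$, consider the rule
$$P(z)(a_+-g_+)=f_a(g_+)+q_a.\tag{2.16}$$
A point moving by $N$ obeys it with $q_a=\Delta(z,a)(a_+-g_+)$. By (2.6), any two points obeying it satisfy
$$P(z)(b_+-a_+)=\Delta(a,b)(g_+-b)+Q(a,b)+q_b-q_a.\tag{2.17}$$

In the first round take $z=\xi$. Start $\zeta'$ at $Z$, and move it by (2.16) with $q_{\zeta'}=0$. Use the list
$$(W,\xi),\quad(W,g),\quad(\xi,\zeta'),\quad(g,\zeta'),\quad(\zeta',Z).$$
We have $q_\xi=q_g=0$ and $q_Z=\Delta(\xi,Z)(Z_+-g_+)$. Hence every listed pair satisfies (2.11).

The depth $\rho$ of $\zeta'$ evolves by
$$\rho_+=\rho+\frac{(1-\rho)(\rho(\xi)-\rho)}{\rho(\xi)}.$$
So $\nu=\min\{1,\rho(\xi)\}-\rho$ satisfies $0\le\nu_+\le\nu-\nu^2/2$, and ends at most $2/m_1$. At the end of the round rename $\zeta'$ as $\zeta$. Then
$$\delta:=|\rho(g)-\rho(\zeta)|\le\frac1{4m_2}.$$

*Step 2: the upper endpoint.* At the start of each of the next $k$ rounds put $g'=\zeta'=Z$. Move these points by (2.16) with $z=g$ and
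$$q_{g'}=0,\qquad q_{\zeta'}=q_\zeta=\Delta(g,\zeta)(\zeta_+-g_+).$$
Use the list
$$(W,\xi),\ (W,g),\ (\xi,\zeta),\ (g,\zeta),\qquad(g,g'),\ (g',\zeta'),\ (\zeta,\zeta'),\ (\zeta',Z).$$
The first four pairs move by $N$. For the last four, the term $q_b-q_a$ in (2.17) equals, respectively,
$$0,\qquad q_\zeta,\qquad0,\qquad\Delta(\zeta,Z)(Z_+-g_+)+\Delta(g,\zeta)(Z_+-\zeta_+).$$
Thus (2.11) holds for every listed pair.

Write $\rho=\rho(g)$, $\nu=\rho-\rho(g')$ and $\nu'=\rho-\rho(\zeta')$. Initially $\nu=\nu'\ge0$, and
$$\nu_+=\nu-\frac{\nu^2}\rho,\qquad\nu'_+=\nu'-\frac{\nu'^2}\rho+\frac{\delta^2}\rho.$$
The map $\nu\mapsto\nu-\nu^2/\rho$ is increasing and $1$-Lipschitz on $[0,\rho/2]$. After $m=m_2$ steps, therefore,
$$0\le\nu\le2/m,\qquad0\le\nu'-\nu\le2m\delta^2.\tag{2.18}$$
Now replace $(g,\zeta)$ by $(g',\zeta')$. The new value of $2m\delta$ is at most the square of the old one, and its first value was at most $1/2$. After $k$ rounds, $\delta\le2^{-2^k}\le\varepsilon$.

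Let $g^*$ be the resulting guide; from now on it moves by $N$. Its depth lies in $[1-2k/m_2,1]$, and (2.5) gives
$$e(\xi,g^*)\le e(\xi,\zeta)+e(g^*,\zeta)+2\varepsilon.$$

*Step 3: the lower endpoint.* Start with $g=g^*$ and $\zeta=\xi$. Then
$$\delta:=|\rho(g)-\rho(\zeta)|\le\frac{w'}\Lambda+\frac{2k}{m_2}\le\frac1{4m_3}.$$
Consider the rule
$$P(a)(a_+-g)=f(g)-q_a.\tag{2.19}$$
A point moving by $N$ obeys it with $q_a=Q(a,g)$. Any two points obeying it satisfy
$$P(b)(b_+-a_+)=\Delta(a,b)(a_+-g)+q_a-q_b.$$

At the start of each of the last $k$ rounds put $g'=\zeta'=W$. Move these points by (2.19) with $q_{g'}=0$ and $q_{\zeta'}=Q(\zeta,g)$. Use the list
$$(\zeta,\xi),\ (\zeta,g),\ (\xi,g^*),\ (g,g^*),\ (g^*,Z),\qquad(g',g),\ (\zeta',g'),\ (\zeta',\zeta),\ (W,\zeta').$$
The first five pairs move by $N$. For the last four, $q_a-q_b$ equals, respectively,
$$0,\qquad Q(\zeta,g),\qquad0,\qquad\Delta(W,\zeta)(g-\zeta)+Q(W,\zeta),$$
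the last by (2.6). Again (2.11) holds.

With $\rho=\rho(g)$, $\nu=\rho(g')-\rho$ and $\nu'=\rho(\zeta')-\rho$, we have
$$\nu_+=\frac{\rho\nu}{\rho+\nu},\qquad\nu'_+=\frac{\rho\nu'+\delta^2}{\rho+\nu'}.$$
These recurrences give (2.18) with $m=m_3$. Replace $(g,\zeta)$ by $(g',\zeta')$ after each round. At the end, $\delta\le\varepsilon$ and $\rho(g)\le1+2k/m_3\le1+w'$. By (2.5),
$$e(g,\xi)\le e(\zeta,g)+2\varepsilon+e(\zeta,\xi).$$

*Step 4: the new bracket.* In Steps 2 and 3 the depth of $g'$ lies between those of $g$ and the relevant endpoint of the bracket. The depth of $\zeta'$ differs from it by at most $2m\delta^2\le w$. Hence all depths lie in $[1-2w,1+2w]$, as Lemma 7 requires.

At the start of a round, each listed pair has equal members or is joined by a chain from the previous round. The only exception is the passage to Step 3, which was estimated at the end of Step 2. A change of round therefore multiplies $E+B$ by at most a constant. Since $wS\ge k$, we obtain throughout
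$$E+B\le C^{2k+1}e^{CwS}(d(\xi,I)+B)\le e^{C'wS}(d(\xi,I)+B).$$
For large $C_1$ this is at most $w$, which justifies each use of Lemma 7 by induction.

At time $n+S$, let $Z'$ be the point of depth $1-w'$ on the segment $[g^*,Z]$. Let $W'$ be the point of depth $1+w'$ on the segment $[g,W]$. Neither depends on $\xi$. Convexity of the defect gives (2.14). Taking for $\xi$ the midpoint of $I$, and increasing $C_1$, gives (2.13). □

Lemma 8 needs a sound bracket as input. We obtain soundness of narrow brackets by enclosing them in wider ones.

**Lemma 9.** *The points $\xi_n=N^n0=(1-2^{-n},x_n)$ are defined and $\varepsilon^{c}$-regular for $0\le n\le T$.*

*Proof.* *Parameters.* Choose an absolute $c_1\in(0,1]$ so that $C^{c_1L}\le\varepsilon^{-1/8}$ for the constants in Lemmas 5 and 6. Keep $w_0$ from Lemma 7, and put
$$w_j=\Lambda^{-j-1}\quad(j\ge1),\qquad S_0=\Lambda^3,\qquad S_1=\lfloor c_1L\rfloor.$$
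For $j\ge1$ let $S_{j+1}$ be the least number that is at least $\Lambda^2/w_{j+1}$ and has the form
$$S_{j+1}=S_{j-1}+i_j(S_j+S_{j-1}),\qquad i_j\in\{0,1,2,\dots\}.\tag{2.20}$$
Then $S_j\ge\Lambda/w_{j+1}$ for all $j\ge0$, and $i_j\le\Lambda$. Also
$$w_{j+1}S_{j+1}\le\Lambda^2+\frac{w_jS_j+w_{j-1}S_{j-1}}\Lambda\qquad(j\ge1).\tag{2.21}$$
With $c_2=c_1w_0/10$ and $M_j=e^{C_1w_jS_j}$, define
$$B_0=\sqrt\varepsilon,\qquad B_1=\varepsilon^{c_2},\qquad B_{j+1}=(4M_jM_{j-1})^{\Lambda+3}B_j\quad(j\ge1).$$

Let $J=\lfloor c_3L/\Lambda^3\rfloor$. Summing (2.21) gives
$$\sum_{j\le J+2}w_jS_j\le2\big(\Lambda^3+L\Lambda^{-2}+(J+1)\Lambda^2\big),$$
and hence
$$\log(B_{J+2}/B_1)\le C(\Lambda^4+L/\Lambda+c_3L).$$
For a small absolute $c_3>0$ we get $B_{J+2}\le\varepsilon^{c_2/2}$. On the other hand, $w_{J+1}=\varepsilon^{o(1)}$. Thus every smallness hypothesis needed below holds.

*The brackets.* For $n\ge1$, Lemma 4 provides a $0$-regular point $W$ of depth $1+w_0$ at time $n$. Let $Z$ be the point of depth $1-w_0$ on $[W,NW]$, and put $K_n=(W,Z)$. By Lemma 5(a), $\sigma(K_n)$ and $e_n(W,Z)$ are at most $C\theta$. Define
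$$I^0_{n+S_1}=N^{S_1}K_n.$$
Let $I^{j+1}_{n+S_j}$ be the bracket of width $w_{j+1}$ that Lemma 8 produces from $I^j_n$. In this way $I^j_n$ is defined for $n\ge\tau_j$, where $\tau_0=S_1+1$ and $\tau_{j+1}=\tau_j+S_j$.

We prove by induction on $j\le J+1$ that the construction is possible and that, for $n\ge\tau_j$,
$$I^j_n\text{ is }(B_j,S_j)\text{-sound},\tag{2.22}$$
$$d(N^{S_j}I^j_n,I^{j-1}_{n+S_j})\le B_j\qquad(j\ge1).\tag{2.23}$$

*The cases $j=0,1$.* Both $C^{S_0}$ and $M_0$ are $\varepsilon^{-o(1)}$. Repeated use of Lemma 5(c) gives (2.22) for $j=0$.

By (2.13) and Lemma 5(b), $\sigma(I^1_n)$ and the defect between the endpoints of $I^1_n$ are at most $\varepsilon^{1/2-o(1)}$. Lemma 5(c) gives (2.22) for $j=1$. It also shows that the endpoints of $NI^1_n$ and $NK_n$ are $\varepsilon^{1/2-o(1)}$-regular. Apply Lemma 6 to these endpoints, with $\gamma=w_0/2$ and $m=S_1-1$. The left-hand side of (2.23) is then at most
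$$\varepsilon^{3/8-o(1)}+2(1-w_0/8)^{S_1-1}\le B_1.\tag{2.24}$$

*The step from $j\ge1$ to $j+1$.* Let $a_t$, $t\ge n+S_j$, be the sequence generated by $N$ from an endpoint of $I^{j+1}_{n+S_j}$. Its depth differs from $1$ by $w_{j+1}=w_j/\Lambda$. Put
$$n_i=n+i(S_j+S_{j-1}),\qquad D_i=d(a_{n_i+S_j},N^{S_j}I^j_{n_i}).$$
By (2.13), $D_0\le M_jB_j$. By (2.23),
$$d(a_{n_i+S_j},I^{j-1}_{n_i+S_j})\le D_i+B_j.$$
Apply Lemma 8 to the bracket $I^{j-1}_{n_i+S_j}$. During the next $S_{j-1}$ steps, $a_t$ stays within $M_{j-1}(D_i+2B_j)$ of the iterates of this bracket, and at the end
$$d(a_{n_{i+1}},I^j_{n_{i+1}})\le M_{j-1}(D_i+2B_j).\tag{2.25}$$
During the following $S_j$ steps, (2.15) keeps it within $4M_jM_{j-1}\max\{D_i,B_j\}$ of the iterates of $I^j_{n_{i+1}}$. In particular, $D_{i+1}$ obeys this bound.

By (2.20), $n+S_j+S_{j+1}=n_{i_j+1}$, and $i_j\le\Lambda$. So (2.25) proves (2.23) for $j+1$.

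At every intermediate time, both endpoint sequences lie within $(4M_jM_{j-1})^{\Lambda+2}B_j$ of a common bracket with $\sigma\le B_j$. Lemma 5(b) and (2.13) now prove (2.22) for $j+1$.

*The Newton sequence.* The point $\xi_0=0$ is $0$-regular. Lemma 5(a) proves the assertion of the lemma for $n\le\tau_0$. Comparing $\xi_2$ with the endpoints of $NK_1$, as in (2.24), gives $d(\xi_{\tau_0},I^0_{\tau_0})\le B_1$.

Every $\xi_n$ has depth $1$. Hence (2.14) and (2.15) give, inductively for $0\le j\le J$,
$$d(\xi_{\tau_j},I^j_{\tau_j})\le B_{j+1},\qquad d(\xi_{\tau_j+s},N^sI^j_{\tau_j})\le B_{j+2}\quad(0\le s\le S_j).$$
By Lemma 5(a) and (b), $\xi_n$ is $CB_{J+2}$-regular for $\tau_0<n\le\min\{\tau_{J+1},H\}$. Finally, since $\log\Lambda\to\infty$,
$$\log\tau_{J+1}\ge(J+3)\log\Lambda\ge\frac{c_3L\log\Lambda}{k^{12}}\ge\log T.\qquad\square$$

We return to the original variables and state the semilocal result.

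**Theorem 10.** *There are absolute constants $\varepsilon_0,c>0$ such that the following holds in all real Banach spaces. Let $0<\varepsilon\le\varepsilon_0$, and let $T$ be given by (1.4). Assume (2.1)–(2.3) on $\overline U(x_0,R)\subseteq D$, where $R=\ell_0^{-1/\lambda_0}$, and assume $h_0\le h_{exi}$. Then, for $0\le n\le T$, the step (1.2) is well defined and*
$$\|x_n-x_0\|\le\big(1-(1-\varepsilon^c)2^{-n}\big)R,$$
$$\|x_{n+1}-x_n\|\le(1+\varepsilon^c)2^{-n-1}R,\qquad\|x_n-x^*\|\le(1+\varepsilon^c)2^{-n}R,$$
*where $x^*$ is the solution given by Theorem 1.*

*Proof.* In normalized variables, Lemma 9 gives
$$\|x_n\|\le1-(1-e)2^{-n},\qquad\|F(x_n)\|\le(\tfrac12+e)4^{-n},$$
with $e$ a fixed positive power of $\varepsilon$. The first two estimates follow from this and (2.10).

Since $\|x^*\|\le1$, the first inequality in (2.10) shows that the average of $F'$ over $[x_n,x^*]$ has an inverse of norm at most $2/(\lambda_0(1-\|x_n\|))$. This average maps $x_n-x^*$ to $F(x_n)$. The third estimate follows, after decreasing $c$. □

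## 3. Local convergence analysis and the width of the region

A very small margin in the existence condition places the last iterate covered by Theorem 10 inside the ball of local convergence.

**Theorem 11.** *Assume the hypotheses of Theorem 10, with $\varepsilon_0$ sufficiently small, and assume*
$$h_0\le h_{exi}-e^{-T}.\tag{3.1}$$
*Then Newton's method (1.2) is well defined, remains in the open ball $U(x_0,R)$, and converges to $x^*$. For $n\ge\lfloor T\rfloor$,*
$$\frac{\|x_{n+1}-x^*\|}R\le2e^{T/2}\Big(\frac{\|x_n-x^*\|}R\Big)^{1+\lambda}\le\frac{\|x_n-x^*\|}{2R}.\tag{3.2}$$

*Proof.* In normalized variables, (3.1) gives $\eta/\eta_e\le h_0/h_{exi}\le1-e^{-T}$. Therefore
$$\psi_0(r^*)=\eta_e-\eta\ge\tfrac13e^{-T}.$$
By (2.4), $1-\|x^*\|\ge\sqrt{2/3}\,e^{-T/2}$.

Suppose that $t=\|x_n-x^*\|\le2^{2-T}$. By Theorem 10 this holds for $n=\lfloor T\rfloor$. Since $T$ is large, $1-\|x_n\|\ge\frac12e^{-T/2}$. The identity
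$$F'(x_n)(x_{n+1}-x^*)=\int_0^1\big[F'(x_n)-F'(x^*+s(x_n-x^*))\big](x_n-x^*)\,ds,$$
together with (2.1) and (2.2), gives
$$\|x_{n+1}-x^*\|\le\frac{\ell\,t^{1+\lambda}}{(1+\lambda)\lambda_0(1-\|x_n\|)}\le2e^{T/2}t^{1+\lambda}.$$
As $\lambda\log2>0.6$, the last expression is at most $t/2$. Induction completes the proof. □

In the center-Lipschitz case, (3.1) reads $2\ell_0\eta\le1-2e^{-T}$. The condition $(\ell_0+\ell)\eta\le1$ quoted in [1] requires $2\ell_0\eta\le(1+\varepsilon/2)^{-1}$.

We next show that in Vertgeim's case some margin is always necessary.

**Example 12.** Let $0<\lambda<1$, $X=Y=\mathbb R$, $x_0=0$, $\ell=\ell_0=1$ and $\lambda_0=\lambda$. Put
$$u_*=(\lambda/16)^{1/(1-\lambda)},\qquad\delta=\lambda u_*^2/16,\qquad\eta=\eta_e-\delta,\qquad\chi(t)=1-\max\{t,0\}^\lambda.$$
Then $\psi=\psi_0-\delta$. For $0\le t<1$ we have $\lambda(1-t)\le\chi(t)\le1-t$, and $\chi$ is convex on $[0,1]$. Hence
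$$\tfrac12\lambda(1-t)^2\le\psi_0(t)\le\tfrac12(1-t)\chi(t).$$

The Newton iterates for $\psi$ from $0$ increase to $r^*>1-u_*$. Each step covers at most half the remaining distance to $1$. Let $a$ be the first iterate with $u:=1-a\le u_*$, and let $b=a+m$ be the next one. Then $u>u_*/2$, so
$$m=\frac{\psi(a)}{\chi(a)}\ge\frac{\lambda u}4,\qquad m^\lambda\ge4u\ge4\chi(a).$$

Consider McShane's extension [13]
$$\widetilde\chi(t)=\inf_{s\notin(a,b)}\big(\chi(s)+|t-s|^\lambda\big).$$
It is $\lambda$-Hölder with constant $1$ and equals $\chi$ outside $(a,b)$. For $t\in(a,b)$, the expression under the infimum is nonincreasing for $s\le a$ and nondecreasing for $s\ge b$. Thus $\widetilde\chi(t)\ge\chi(b)+\min\{t-a,b-t\}^\lambda$, and
$$\int_a^b\widetilde\chi\ge m\chi(b)+\tfrac14m^{1+\lambda}\ge m(\chi(a)+\chi(b))\ge\int_a^b\chi.$$
Some convex combination of $\chi$ and $\widetilde\chi$ therefore has integral $m(\chi(a)+\chi(b))$ over $[a,b]$. Take it as $F'$, and put $F(0)=-\eta$.

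Conditions (2.1) and (2.2) hold on all of $\mathbb R$, and $F=-\psi$ on $[0,a]$. Newton's method consequently reaches $a$ and then $b$. Since
$$F(b)=-m\chi(a)+m(\chi(a)+\chi(b))=mF'(b),$$
it returns to $a$ and cycles forever. Yet
$$h_0=\eta^\lambda\le h_{exi}-\lambda\delta=h_{exi}-\frac{\lambda^2}{16}\Big(\frac\lambda{16}\Big)^{2/(1-\lambda)}.\tag{3.3}$$

Let $h_N(\lambda)$ be the supremum of the numbers $h$ with the following property. For all real Banach spaces and all $F$ satisfying (2.1) and (2.2) on $\overline U(x_0,R)$, with $\ell=\ell_0$ and $\lambda=\lambda_0$, the inequality $h_0\le h$ implies that (1.2) converges to a solution. The width of the "terra incognita" is then
$$\omega(\lambda)=h_{exi}-h_N(\lambda).$$

**Corollary 13.** *For every $\lambda\in(0,1)$ we have $\omega(\lambda)>0$. If $\varepsilon=1-\lambda$ is sufficiently small, then*
$$\exp(-6/\varepsilon)\le\omega(\lambda)\le\exp\left(-\varepsilon^{-1/(\log\log(1/\varepsilon))^{12}}\right).$$
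*In particular, $\log\log(1/\omega(\lambda))=(\log(1/\varepsilon))^{1+o(1)}$ as $\lambda\to1$.*

*Proof.* Positivity and the lower bound follow from (3.3), since $2\log16<6$. The upper bound is Theorem 11. □

**Remark 14.** Theorems 10 and 11 are asymptotic. The value of $\varepsilon_0$ supplied by the proof is very small, and we have not optimized the exponent $12$. The powers of $\log\log(1/\varepsilon)$ come from the $k$ squarings in Lemma 8. We do not know whether $\omega(1-\varepsilon)\le\exp(-\varepsilon^{-c})$ holds for some fixed $c>0$.
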